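# The Conditioning Threshold of $SL(2,\mathbb R)$-Equivariant Tensor Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lawrence and Harris proved that $SL(2,\mathbb R)$-equivariant tensor product networks cannot approximate the maximum determinant Gram matrix of $x^8+y^8$. The analogous form of degree $2d$ is exponentially close to losing positivity, so one might hope that the networks succeed on comfortably positive inputs. We determine how far this hope is justified. Call the ratio of the maximum to the minimum of a positive binary form on the unit circle its condition number. Let $\kappa_d$ be the condition number up to which the networks can approximate this Gram matrix uniformly on compact sets. The threshold depends on the arithmetic of $d$. Along multiples of four, $\kappa_d=1+(\pi\beta+o(1))/\log d$, where $\beta$ is Bernstein's constant. For every other $d\ge3$ we find $\kappa_d$ up to an absolute factor, and it is exponential in the least odd prime factor of $d$. For odd primes it equals $2^{d-1}$. Consequently, along multiples of four, there are neighborhoods of $(x^2+y^2)^d$ on which a constant prediction has vanishing error in an invariant loss, while every such network has worst-case error at least $1/5$.

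## 1 Introduction

A positive semidefinite Gram matrix proves that a polynomial is nonnegative, and the proof is cheap to check. Lawrence and Harris (2024) therefore proposed training neural networks to predict such matrices. Their target, the Gram matrix of maximum determinant, is equivariant under linear changes of variables. They built a tensor product architecture that represents every $SL(2,\mathbb R)$-equivariant polynomial map. They then showed that it misses the target at $x^8+y^8$, whatever its size and weights.

The reach of this result depends on where the bad inputs lie. On the unit circle, $x^{2d}+y^{2d}$ ranges from $2^{1-d}$ to $1$. In high degree it is barely positive, and a failure there could be blamed on the input. It would be more serious if the networks failed on a form whose values all lie between $1$ and $1.01$.

We show that both situations occur. When $d$ is an odd prime, no better conditioned input than $x^{2d}+y^{2d}$ obstructs approximation. When $d$ is a large multiple of four, some nearly constant forms do.

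### 1.1 Our Contributions

First, we determine the threshold $\kappa_d$ (Theorem 1). The answer is exact for $d\le2$ and for odd primes. It has a sharp leading constant along multiples of four, and it is within an absolute factor in all other degrees. Each upper bound comes from a single form that defeats every tensor product network. Each lower bound is an approximation theorem, which shows that the example cannot be substantially improved.

Second, we show that the failure is not caused by instability of the target (Theorem 2). Along multiples of four, a constant prediction has smaller worst-case error than every tensor product network near $(x^2+y^2)^d$. In the same degrees, one fixed hard form has almost the same values as a typical sample from the random training distribution of Lawrence and Harris.

All of our impossibility results concern worst-case error on binary forms.

### 1.2 Related Work

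**Equivariant learning.** Universality for compact groups is usually proved through polynomials (Yarotsky, 2022; Dym and Maron, 2021), and Siegel et al. (2026) give approximation rates for several equivariant architectures. Bogatskiy et al. (2020) developed tensor product networks for the Lorentz group. The closest work is that of Lawrence and Harris (2024), and our Lemma 2 extends their argument with balanced monomials. Hume et al. (2026) observe that polynomial layers inherit equivariance under the Zariski closure of the prescribed group. We use the same principle for the complexified group. Luna (1976) studied which smooth functions factor through the invariants of a real reductive group. We know of no earlier result relating these obstructions to the conditioning of the input.

**Polynomial approximation.** One step of our proof approximates a constant by homogeneous polynomials on the boundary of a square. That the error tends to zero follows from Varjú (2007) and Benko and Kroó (2009). Near a corner, the problem becomes approximation with the weight $e^{-|x|}$, for which logarithmic rates are due to Freud et al. (1978) and Lubinsky (2006). We prove the precise estimate that we need in Appendix A. It uses a Meixner–Pollaczek type generating function, as do Bizeul and Klartag (2025), and Bernstein's method of passing to entire functions (see Ganzburg, 2008).

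## 2 Preliminaries

**Forms and Gram matrices.** Unless stated otherwise, a form is a real binary form of degree $2d$. It is *positive* if it is positive away from the origin. Put $\vec x^{[d]}=(y^d,xy^{d-1},\dots,x^d)^T$, indexed by $0,\dots,d$. A symmetric matrix $Q$ is a *Gram matrix* of $p$ if $p=\vec x^{[d]T}Q\vec x^{[d]}$. Nonnegative binary forms have positive semidefinite Gram matrices, and positive ones have positive definite Gram matrices.

For $g\in GL(2,\mathbb C)$, define $g^{[d]}$ by $(g\vec x)^{[d]}=g^{[d]}\vec x^{[d]}$. We use the right actions
$$(p\cdot g)(\vec x)=p(g\vec x),\qquad Q\cdot g=g^{[d]T}Qg^{[d]}.$$

**Networks.** A *covariant* is a polynomial map $F$ from forms to real symmetric matrices such that $F(p\cdot g)=F(p)\cdot g$ for all $g\in SL(2,\mathbb R)$. By Zariski density, the identity also holds for complex $p$ and $g\in SL(2,\mathbb C)$. A *network* is any finite sum
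$$\mathcal N(p)=\sum_j\varphi_j(p)F_j(p),$$
where the $F_j$ are covariants and the $\varphi_j$ are arbitrary real functions.

Tensor products, equivariant linear layers, perceptrons on invariant features and scalar normalization of the input all preserve this shape. The definition therefore includes the architecture of Lawrence and Harris at every size. Conversely, that architecture represents every covariant (Lawrence and Harris, 2024, Section 4.2). Their last layer also forces the output to be a Gram matrix of the input. We ignore this constraint, since a linear equivariant correction imposes it without affecting convergence to a Gram matrix.

**Invariant theory.** We use three standard facts about $SL(2,\mathbb C)$ (Mumford et al., 1994, Chapters 1 and 4).

1. The orbit of a form is closed if all its roots have multiplicity less than $d$, or if it is the $d$th power of a nondegenerate quadratic.
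2. Finitely many invariant polynomials, which may be taken real, separate the closed orbits.
3. If the orbit of $p$ is closed and its stabilizer fixes $Q$, then some complex equivariant polynomial map sends $p$ to $Q$. To obtain it, extend $p\cdot g\mapsto Q\cdot g$ from the orbit to a polynomial map and apply the Reynolds operator.

The roots of a positive form come in nonreal conjugate pairs, so its orbit is closed by the first fact.

**Bernstein's constant.** Define
$$\beta=\inf\Big\{\sup_{x\in\mathbb R}\big|F(x)-|x|\big| : F\text{ is entire of exponential type at most }1\Big\}.$$
This is also the limit of $n$ times the error of best degree $n$ approximation to $|x|$ on $[-1,1]$ (Bernstein, 1938). Its value is $0.2801\ldots$ (Varga and Carpenter, 1985), so $\pi\beta<1$.

## 3 Task: Predicting the analytic center of a well-conditioned form

For positive $p$, let $f(p)$ be its unique positive definite Gram matrix of maximum determinant, also called the analytic center. It satisfies $f(p\cdot g)=f(p)\cdot g$ for all $g\in GL(2,\mathbb R)$. Define
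$$\operatorname{cond}(p)=\frac{\max_{x^2+y^2=1}p}{\min_{x^2+y^2=1}p},\qquad \operatorname{err}(Q,p)=\frac1{d+1}\sum_{j=0}^d|\lambda_j-1|,$$
where the $\lambda_j$ are the eigenvalues of $f(p)^{-1}Q$. This error is invariant under real changes of variables. It vanishes only at $Q=f(p)$, and it equals $1$ at $Q=0$. In this error, the target has a modulus of continuity that does not depend on the degree.

**Lemma 1.** *Let $p$ be positive.*

*(a) If $Q\succeq0$ is a Gram matrix of a form $p'\le p$, then $\operatorname{tr}(f(p)^{-1}Q)\le d+1$.*

*(b) If $(1+\varepsilon)^{-1}p\le p'\le(1+\varepsilon)p$, then $\operatorname{err}(f(p'),p)\le\sqrt{2\varepsilon(1+\varepsilon)}$.*

*Proof.* Let $R\succeq0$ be a Gram matrix of $p-p'$. The derivative of $\log\det$ at $f(p)$ in the direction $Q+R-f(p)$ is nonpositive, which gives (a).

For (b), apply (a) in both directions after scaling. The eigenvalues $\lambda$ of $f(p)^{-1}f(p')$ and their reciprocals each have mean at most $1+\varepsilon$. Hence $(\lambda-1)^2/\lambda$ has mean at most $2\varepsilon$, and Cauchy–Schwarz finishes the proof. ∎

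## 4 The conditioning threshold

Let $\kappa_d$ be the supremum of all $\kappa\ge1$ such that $f$ is a uniform limit of covariants on every compact set of positive forms of condition number at most $\kappa$. For $d=mk$, put
$$s_k=\frac{(k-1)^{k-1}}{k^k}\quad(s_1=1),\qquad \Gamma(m,k)=(1+s_k)^d.$$
The sequence $ks_k$ decreases to $1/e$ and is at most $1/2$ for $k\ge2$. Therefore
$$(1+1/e)^m\le\Gamma(m,k)\le2^m.\tag{1}$$

**Theorem 1.**

*(a) As $d\to\infty$ through multiples of four,*
$$\kappa_d=1+\frac{\pi\beta+o(1)}{\log d}.$$

*(b) Suppose $d\ge3$ is not a multiple of four. Let $m$ be its least odd prime factor, and let $\Gamma=\Gamma(m,d/m)$. Then*
$$\max\{1.01,\ \Gamma/18\}\le\kappa_d\le72\,\Gamma.$$
*If $d$ is an odd prime, then $\kappa_d=2^{d-1}$.*

*(c) $\kappa_1=\kappa_2=\infty$.*

*Each upper bound in (a) and (b) is witnessed by a single form $p$ such that $\operatorname{err}(\mathcal N(p),p)\ge1/5$ for every network $\mathcal N$.*

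By the last sentence, the theorem also holds if $\kappa_d$ is defined using any class of networks that contains the covariants. We first identify all obstructions to approximation, and then determine how well conditioned they can be.

### 4.1 Hard forms and conflicts

**Definition 1.** A positive form is *hard* if it is a polynomial in $x^m,y^m$ for some divisor $m\ge3$ of $d$. Two positive forms $p,p'$, possibly equal, are a *conflict* if $p$ is not a power of a quadratic and $p'=p\cdot g$ for some $g\in SL(2,\mathbb C)$ with $\bar g\ne\pm g$.

In the terminology of Lawrence and Harris, a hard form is balanced mod $2m$. Write $\delta_\theta=\operatorname{diag}(e^{i\theta/2},e^{-i\theta/2})$. If $e^{id\theta}=1$, then
$$(x^jy^{2d-j})\cdot\delta_\theta=e^{ij\theta}x^jy^{2d-j},\qquad (Q\cdot\delta_\theta)_{jl}=e^{i(j+l)\theta}Q_{jl}.\tag{2}$$

**Lemma 2.** *If $p$ is hard with exponent $m$, then every network satisfies $\mathcal N(p)_{jl}=0$ whenever $m\nmid j+l$. Moreover, $\operatorname{err}(\mathcal N(p),p)\ge1/5$.*

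*Proof.* The matrix $\delta_{2\pi/m}$ fixes $p$, so it fixes the value at $p$ of every covariant. The first claim follows from (2).

In particular, $\mathcal N(p)$ has a zero principal submatrix on the indices whose residues mod $m$ lie strictly between $0$ and $m/2$. There are $(d/m)\lfloor(m-1)/2\rfloor\ge\lceil d/4\rceil\ge(d+1)/5$ such indices. By interlacing and the law of inertia, at least this many eigenvalues of $f(p)^{-1}\mathcal N(p)$ are nonpositive. ∎

For example, $x^8+14x^4y^4+y^8$ is hard. Its condition number is $4/3$, while that of $x^8+y^8$ is $8$.

**Lemma 3.** *Let $p,p'$ be a conflict. Then no covariant is positive definite at both forms, and one of the following holds.*

*(i) For some odd prime $m\mid d$, a real change of variables makes $p$ a polynomial in $x^m,y^m$.*

*(ii) $4\mid d$, and there is a polynomial $P$ of degree $d$ such that each of the two forms $y^{2d}P(\pm x^2/y^2)$ arises from $p$ or $p'$ by a real change of variables.*

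*Proof.* Both forms are real, so $p'=p\cdot g=p\cdot\bar g$. Hence $c=g\bar g^{-1}$ fixes $p$. Since $p$ has at least four distinct roots, its stabilizer is finite. Also $c\ne\pm I$, so $c$ has distinct eigenvalues $e^{\pm i\theta}$ with $\theta$ real.

We have $\bar c=c^{-1}$. Thus $cv=e^{i\theta}v$ implies $c\bar v=e^{i\theta}\bar v$, and likewise for the other eigenvalue. Both eigenlines are therefore real, and $c=A\delta_\theta^2A^{-1}$ for some $A\in SL(2,\mathbb R)$. The matrix $B=g^{-1}A\delta_\theta$ is real, because $\bar B=g^{-1}cA\delta_\theta^{-1}=B$. It satisfies
$$p'\cdot B=(p\cdot A)\cdot\delta_\theta.$$
The coefficients of $y^{2d}$ in $p\cdot A$ and $p'\cdot B$ are positive, so $e^{id\theta}=1$. By (2), the $(1,1)$ entries of a covariant at these two forms differ by the factor $e^{2i\theta}\ne1$. They cannot both be positive, which proves the first claim.

Let $n$ be the order of $e^{i\theta}$, so that $n\ge3$ and $n\mid d$. Since $p'\cdot B$ is real, every monomial $x^jy^{2d-j}$ of $p\cdot A$ has $n\mid2j$. If $n$ has an odd prime factor, we obtain (i). Otherwise $4\mid n$, and $p\cdot A=y^{2d}P(x^2/y^2)$ for some $P$. The form $y^{2d}P(-x^2/y^2)$ equals $p'\cdot B$ if $n=4$, and equals $p\cdot A$ if $n\ge8$. ∎

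**Proposition 1.** *On a compact set $K$ of positive forms, $f$ is a uniform limit of covariants if and only if $K$ contains no conflict.*

*Proof.* Necessity follows from Lemma 3. Suppose that $K$ contains no conflict. We claim that
$$f(p\cdot g)=f(p)\cdot g\quad\text{whenever }p,\ p\cdot g\in K\text{ and }g\in SL(2,\mathbb C).\tag{3}$$
This holds for real $g$. If $g=ir$ with $r$ real, then $p\cdot g=(-1)^d\,p\cdot r$, so $d$ is even. The matrices $g$ and $r$ then act identically on forms and on Gram matrices, and (3) follows.

In the remaining case, $p=q^d$ and $p\cdot g=q'^d$ for positive quadratics $q,q'$. Then $q\cdot g=\xi q'$ with $\xi^d=1$. Comparing determinants gives $\xi=\pm1$ and $\det q=\det q'$. Choose a real $r$ with $\det r=\xi$ and $q\cdot r=q'$. Put $g_0=r$ if $\xi=1$, and $g_0=ir$ otherwise. Then $gg_0^{-1}\in SO(q,\mathbb C)$. This group fixes $f(p)$, because its Zariski dense subgroup $SO(q,\mathbb R)$ does. We may thus replace $g$ by $g_0$, which proves (3).

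By (3), the complex stabilizer of each $p\in K$ fixes $f(p)$. Applying the third fact of Section 2 and taking real parts, we obtain a covariant $F_p$ with $F_p(p)=f(p)$. Let $J$ be a finite vector of real invariants that separates closed orbits. By (3) again, $F_p=f$ on $K\cap J^{-1}(J(p))$.

Fix $\varepsilon>0$. By compactness and the continuity of $f$, there is a neighborhood $U_p$ of $J(p)$ such that $\|F_p-f\|<\varepsilon$ on $K\cap J^{-1}(U_p)$. Take a finite partition of unity $\{\varphi_j\}$ on $J(K)$ subordinate to sets $U_{p_j}$. Then $\sum_j(\varphi_j\circ J)F_{p_j}$ is within $\varepsilon$ of $f$ on $K$. Approximating each $\varphi_j$ by a polynomial gives a covariant within $2\varepsilon$. ∎

### 4.2 Symmetries of odd order

Throughout this subsection, $m\ge3$ is odd, $d=mk$ and $\Gamma=\Gamma(m,k)$.

**Lemma 4.** *Let $p$ be a form in $x^m,y^m$ with $q^d\le p\le\kappa q^d$ for some positive quadratic $q$. Then $\kappa\ge\max\{1.01,\Gamma/18\}$. If $k=1$, then $\kappa\ge2^{d-1}$.*

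*Proof.* Rescale the variables so that $q=x^2+2bxy+y^2$ with $0\le b<1$. Since $m$ is odd, the even part of $p(t,1)$ equals $P(s^m)$, where $s=t^2$ and $\deg P\le k$. Put
$$h(s)=1+2b\sqrt s+s,\qquad w(s)=\tfrac12\big[h(s)^d+(1-2b\sqrt s+s)^d\big].$$
For $s\ge0$,
$$\tfrac12h(s)^d\le w(s)\le P(s^m)\le\kappa h(s)^d.$$
If $k=1$, both coefficients of $P$ are at most $\kappa$, so $2^d\le w(1)\le2\kappa$. This implies all the claims. Assume from now on that $k\ge2$.

We first bound $P$ in the complex plane. Let $\rho=1/\cos(\pi/m)$, so that $\rho\le2$ and $\rho^m\le8$. On $\mathbb C\setminus[0,\infty)$, use principal branches to define
$$\sigma=\rho(-z)^{1/m},\qquad H(z)=1+2b\sqrt\sigma+\sigma.$$
Since $|\arg\sigma|<\pi/m$ and $\cos^2(\pi/2m)\ge\cos(\pi/m)$,
$$h(|z|^{1/m})\le\operatorname{Re}H(z)\le|H(z)|\le h(\rho|z|^{1/m}).$$
Thus $P/H^d$ is holomorphic and bounded on the slit plane, with modulus at most $\kappa$ on both sides of the slit. The maximum principle for bounded functions gives $|P(z)|\le\kappa h(\rho|z|^{1/m})^d$.

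For any $r>0$, it follows that $|P|\le M:=\kappa h(r)^d$ on the disc of radius $R=(r/\rho)^m$. The Schwarz–Pick lemma gives $|P(z)|\le|P(0)|+M|z|/R$ on this disc. Hence
$$w(\theta r)\le\kappa\big(1+h(r)^d(\rho\theta)^m\big)\qquad(0\le\theta\le\tfrac12).\tag{4}$$

We use (4) twice. First choose $r$ with $h(r)=k/(k-1)$, and take $\theta=(1-1/k)^k$. Then $h(r)^d\theta^m=1$, so the right side of (4) is at most $9\kappa$. Concavity of $h$ gives $h(\theta r)\ge1+\theta/(k-1)=1+s_k$, so the left side is at least $\Gamma/2$.

Next choose $r$ with $h(r)=1+1/d$, and take $\theta=1/14$. Put $a=2bd\sqrt r\in[0,1]$, so that $dr=1-a$. The polynomial $w$ has nonnegative coefficients. Its first two terms give
$$w(\theta r)\ge1+\theta\Big(1-a+\frac{d-1}{2d}a^2\Big)\ge1+\frac\theta3.$$
Therefore $\kappa\ge(1+1/42)/(1+e/7^3)>1.01$. ∎

**Lemma 5.** *Some positive form in $x^m,y^m$ has condition number at most $72\,\Gamma$.*

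*Proof.* For $k=1$, take $x^{2d}+y^{2d}$. For $k\ge2$, take
$$p=\sum_{j=0}^k\binom d{mj}x^{2mj}y^{2d-2mj}+s_k^{-m}\big(x^{2m}y^{2d-2m}+x^{2d-2m}y^{2m}\big).$$
On the unit circle put $v=x^2$. The sum over $j$ is the probability $\Pi(v)$ that a $\operatorname{Binomial}(d,v)$ variable is divisible by $m$. Since $\max_v v(1-v)^{k-1}=s_k$, we have $p\le3$. It remains to show that $p\ge1/(24\Gamma)$.

If $v\le1/k$, put $s=v/(1-v)\le1/(k-1)$. Then
$$p\ge\frac1{(1+s)^d}+\frac{(s/s_k)^m}{(1+s)^d}.$$
On this range the first term decreases and the second increases. Both equal $1/\Gamma$ at $s=s_k$, so $p\ge1/\Gamma$. The case $v\ge1-1/k$ is symmetric.

Now let $1/k\le v\le1-1/k$, and put $V=dv(1-v)$. Suppose first that $V\ge m^2$. For $|l|<m/2$,
$$|1-v+ve^{2\pi il/m}|^d\le e^{-2V\sin^2(\pi l/m)}\le e^{-8l^2}.$$
The probability $\Pi(v)$ is the average of $(1-v+ve^{2\pi il/m})^d$ over these $m$ values of $l$. Hence $\Pi(v)\ge1/(2m)$.

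If $V<m^2$, let $\alpha$ be a multiple of $1/k$ nearest to $v$. The standard entropy bound for binomial coefficients (MacWilliams and Sloane, 1977, Chapter 10, Lemma 7) gives
$$\Pi(v)\ge\frac{e^{-dD(\alpha\|v)}}{\sqrt{8d\alpha(1-\alpha)}},$$
where $D$ is binary relative entropy. We have $|\alpha-v|\le1/(2k)$, so $\alpha(1-\alpha)\le\frac32v(1-v)$. On $[1/k,1-1/k]$, the second derivative of $D(\cdot\|v)$ is at most $k^2/(k-1)$. Taylor's theorem gives $dD(\alpha\|v)\le d/(8(k-1))\le m/4$.

In both cases $\Pi(v)\ge e^{-m/4}/(4m)$. Finally, (1) gives $4me^{m/4}/\Gamma\le4me^{-0.063m}<24$. ∎

### 4.3 Symmetries of order four

For even $d$, define
$$E_d=\min_P\ \sup_{u\in\mathbb R}\left|\frac{P(u)}{(1+|u|)^d}-1\right|,$$
where $P$ ranges over even real polynomials of degree at most $d$. Appendix A proves the following estimate.

**Lemma 6.** *As $d\to\infty$ through even integers, $E_d=(\pi\beta+o(1))/(2\log d)$.*

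A conflict of type (ii) may involve two different forms, each well conditioned in its own coordinates. This freedom gains nothing to first order.

**Lemma 7.** *If both forms in a conflict of type (ii) have condition number at most $\kappa$, then*
$$\frac{1+E_d}{1-E_d}\le\frac{\sqrt\kappa\,(1+\kappa)}2.$$

*Proof.* There are positive quadratics $q_\pm$ with $q_\pm(t,1)^d\le P(\pm t^2)\le\kappa q_\pm(t,1)^d$. The middle term is even in $t$, and the even part of $q_\pm(t,1)$ lies between its values at $t$ and $-t$. We may therefore delete the linear terms. For some $a_\pm,b_\pm>0$ and all $u\ge0$,
$$(a_\pm+b_\pm u)^d\le P(\pm u)\le\kappa(a_\pm+b_\pm u)^d.$$
Taking $u=0$ and $u\to\infty$ shows that $(a_+/a_-)^d$ and $(b_+/b_-)^d$ lie in $[1/\kappa,\kappa]$.

Let $a=(a_++a_-)/2$ and $a_*=((a_+^d+a_-^d)/2)^{1/d}$, and define $b,b_*$ likewise. The inequalities of Jensen and Minkowski give
$$(a+bu)^d\le\tfrac12\big(P(u)+P(-u)\big)\le\kappa(a_*+b_*u)^d.$$
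Since $a\ge\sqrt{a_+a_-}$, we have $(a_*/a)^d\le(1+\kappa)/(2\sqrt\kappa)$, and the same holds for $b$. The ratio of the even part of $P$ to $(a+bu)^d$ therefore lies in $[1,\sqrt\kappa(1+\kappa)/2]$. Rescaling $u$ and $P$ proves the lemma. ∎

*Proof of Theorem 1.* For $d\le2$, Lemma 3 excludes all conflicts, and Proposition 1 gives (c).

In (b), every conflict has type (i), for some odd prime $m'\ge m$. Since $s_k$ decreases in $k$, we have $\Gamma(m',d/m')\ge\Gamma$. Lemma 4 and Proposition 1 give the lower bounds. Lemmas 5 and 2 give the upper bound $72\,\Gamma$. For prime $d$, the hard form $x^{2d}+y^{2d}$ attains $2^{d-1}$.

For (a), let $P$ attain $E_d$. Then $y^{2d}P(x^2/y^2)$ is a form in $x^4,y^4$ whose values on the circle lie in $[1-E_d,1+E_d]$. It is hard, so $\kappa_d\le(1+E_d)/(1-E_d)$. Conversely, Lemma 4 shows that a conflict between forms of condition number at most $\kappa<1.01$ has type (ii). Since $\sqrt\kappa(1+\kappa)/2=\kappa+O((\kappa-1)^2)$, Lemma 7 gives $\kappa\ge1+(2-o(1))E_d$. Proposition 1 and Lemma 6 finish the proof. ∎

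**Why arithmetic matters.** A conflict forces a polynomial to imitate a function with a singularity. In type (ii) that function is $(1+|u|)^d$, whose corner can be resolved slowly as $d$ grows. In type (i) it is $(1+|u|^{2/m})^d$, whose cusp costs a fixed factor in every degree. Positivity allows only rotations whose order divides $d$, so the corner is available only when $4\mid d$.

## 5 Hard forms near natural inputs

Lawrence and Harris generate random training data as
$$p=\vec x^{[d]T}(A^TA+10^{-8}I)\vec x^{[d]},\tag{5}$$
where $A$ is a $(d+1)\times(d+1)$ matrix of independent standard Gaussians. They report the loss $\operatorname{NMSE}(Q,p)=\|Q-f(p)\|^2/(1+\|f(p)\|^2)$, in the Frobenius norm. The next theorem connects our examples with both choices.

**Theorem 2.** *Let $d\to\infty$ through multiples of four.*

*(a) Let $\mathcal B_d$ be the set of forms with $1\le p\le1+1/\log d$ on the unit circle. The constant prediction $f((x^2+y^2)^d)$ has $\operatorname{err}=O((\log d)^{-1/2})$ throughout $\mathcal B_d$. For large $d$, however, $\mathcal B_d$ contains a form at which every network has $\operatorname{err}\ge1/5$ and $\operatorname{NMSE}\ge1/2-o(1)$.*

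*(b) For large $d$ there is a deterministic hard form $p_*$ such that, with probability $1-o(1)$, a sample $p$ from (5) satisfies*
$$\sup_{\vec x\ne0}\left|\frac{p(\vec x)}{p_*(\vec x)}-1\right|=O\Big(\sqrt{\tfrac{\log d}d}\Big).$$
*On this event $\operatorname{err}(f(p),p_*)=o(1)$, whereas every network has $\operatorname{err}\ge1/5$ at $p_*$.*

*Proof.* (a) The claim about the constant prediction is Lemma 1. Since $\pi\beta<1$, a multiple $p$ of the hard form from Theorem 1(a) lies in $\mathcal B_d$ for large $d$. It remains to bound the NMSE at $p$.

Let $Q=f(p)$, and define the unitary map $T$ by $(TQ)_{jl}=i^{j+l}Q_{jl}$. By Lemma 2, $T$ fixes $\mathcal N(p)$. Hence
$$\|Q-\mathcal N(p)\|^2\ge\tfrac14\|Q-TQ\|^2\ge\tfrac12\big(\|Q\|^2-|\langle Q,TQ\rangle|\big).\tag{6}$$
Write $\sum_{j,l}Q_{jl}s^jt^l=\sum_rh_r(s)h_r(t)$ with real polynomials $h_r$ of degree at most $d$, and put $S(t)=\sum_r|h_r(t)|^2$. For real $t$, we have $S(t)=p(t,1)\le2|t+i|^{2d}$. The function $S(t)/|t+i|^{2d}$ is bounded and subharmonic in the upper half-plane, so the inequality holds there as well. By conjugation symmetry, $S(e^{i\phi})\le2(2+2|\sin\phi|)^d$. Parseval's identity on the torus and Cauchy–Schwarz give
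$$|\langle Q,TQ\rangle|\le\max_{|t|=1}S(t)S(it)\le4(2+\sqrt2)^{2d}\le4\cdot12^d.$$

On the other hand, the real and imaginary parts of $(x+iy)^d$ give a Gram matrix $Q_0\succeq0$ of $(x^2+y^2)^d\le p$, with trace $\binom{2d}d$. Lemma 1(a) implies $\|Q\|\ge\binom{2d}d/(d+1)$. Thus $\|Q\|^2\ge16^{d-o(d)}$, and (6) proves the claim.

(b) We first approximate the mean. Put $w(u)=\sum_{j=0}^d|u|^j$ and $\chi(u)=(1-|u|)/(1+|u|)$. Summing the odd powers gives
$$w(u)=\sum_{j=0}^{d/2}u^{2j}+\frac{1+u^2}2\sum_{j=0}^{d/2-1}u^{2j}-\frac{\chi(u)+u^d\chi(1/u)}2.\tag{7}$$
Since $\chi$ is even and Lipschitz, Jackson's theorem gives an even polynomial $R$ of degree at most $d/2$ with $|R-\chi|=O(1/d)$ on $[-2,2]$. Chebyshev's growth bound gives $|R(u)|\le2|u|^{d/2}$ outside this interval. As $w(u)\ge\max\{1,|u|^d\}$, we obtain $|R-\chi|=O(w/d)$ on all of $\mathbb R$.

Replace $\chi$ by $R$ in (7). Since $u^dw(1/u)=w(u)$, the result is an even polynomial $P$ of degree at most $d$ with $P/w=1+O(1/d)$ uniformly. Therefore $p_*=(d+1)y^{2d}P(x^2/y^2)$ is hard, and
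$$p_*=(1+O(1/d))(d+1)\|\vec x^{[d]}\|^2.$$

It remains to estimate $\|A\gamma\|^2/(d+1)$ for the unit vectors $\gamma=\vec x^{[d]}/\|\vec x^{[d]}\|$. For $|t|\le1$, the vector $(1,t,\dots,t^d)$ has norm at least $1$, and its derivative has norm at most $d^{3/2}$. Using $t=x/y$ and $t=y/x$, we obtain a $(1/d)$-net of the vectors $\gamma$ with $O(d^{5/2})$ points. At each point, $\|A\gamma\|^2$ is chi-squared with $d+1$ degrees of freedom. So $\|A\gamma\|^2/(d+1)=1+O(\sqrt{\log d/d})$, except with probability at most $d^{-3}$. Also $\|A\|_{\rm op}\le3\sqrt{d+1}$ with probability $1-o(1)$. A union bound and this norm bound extend the estimate to every $\gamma$. Lemmas 1 and 2 give the last sentence of (b). ∎

**Scope of the separation.** Closeness in Theorem 2 refers to values of forms, which is what controls the target in Lemma 1. The monomial coefficients of $p_*$ need not be close to those of a sample. Hard forms have measure zero, so the theorem gives no lower bound on average test loss.

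## 6 Conclusion

Restricting to well-conditioned inputs restores approximation of the analytic center by tensor product networks, but the permitted range depends on the arithmetic of the degree. For odd prime $d$, it includes every condition number below $2^{d-1}$. Along multiples of four, it shrinks to the single value $1$. By contrast, $SO(2,\mathbb R)$-equivariant polynomials approximate $f$ on every compact set of positive forms, by the Weierstrass theorem and averaging.

We have not determined the exact constant in Theorem 1(b) for composite $d$, or the threshold for forms in three or more variables.

## A Proof of Lemma 6

### A.1 Upper bound

Fix $0<\eta<1/4$. Implied constants may depend on $\eta$, and $d$ is large and even. Put
$$c=\frac{2(1-\eta)}\pi,\qquad \tau=c(1-2\eta)\log d-1,\qquad n=\lfloor d^{1-\eta}\rfloor.$$

**Approximating $e^{-|x|}$ by an entire function.** Choose $F$ of exponential type at most $1$ with $|F(x)-|x||\le\beta+\eta$ on $\mathbb R$. Let $\psi$ be an even Schwartz function of integral $1$ whose Fourier transform is supported in $[-1,1]$, and put $\psi_\tau(x)=\tau\psi(\tau x)$. The function $h(x)=e^{-|x|}+|x|$ has a Lipschitz derivative, so $\|h*\psi_\tau-h\|_\infty=O(\tau^{-2})$. Define
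$$G(x)=\Big((h*\psi_\tau)(x)-\frac{F(\tau x)}\tau\Big)\Big(\frac{\sin(x/\tau)}{x/\tau}\Big)^2.$$
The last factor lies in $[0,1]$, and multiplying $e^{-|x|}$ by it changes that function by $O(\tau^{-2})$. Hence
$$\varepsilon:=\sup_{x\in\mathbb R}|G(x)-e^{-|x|}|\le\frac{\beta+\eta}\tau+O(\tau^{-2}).$$
Moreover, $G$ has exponential type at most $\tau+1$, and $\|G\|_1=O(\tau)$. By the Paley–Wiener theorem,
$$G(x)=\int_{|\xi|\le\tau+1}a(\xi)e^{i\xi x}\,d\xi,\qquad \|a\|_1=O(\tau^2).$$

**Passing to a polynomial.** For $|w|<1$, expand
$$\exp(2icx\operatorname{artanh}w)=\sum_{j\ge0}M_j(x)w^j.$$
Each $M_j$ is a polynomial of degree at most $j$. Since $|\operatorname{Im}\operatorname{artanh}w|<\pi/4$, Cauchy's estimate gives $|M_j(x)|\le e^{(1-\eta)|x|}$ for real $x$.

At $w=\tanh(\xi/(2c))$, the series sums to $e^{i\xi x}$. For $|\xi|\le\tau+1$ we have $1-|w|\ge e^{-|\xi|/c}\ge d^{-(1-2\eta)}$, and so $\sum_{j>n}|w|^j\le de^{-d^\eta}$. Truncate the series at $j=n$, integrate against $a$, and take the even real part. This gives an even real polynomial $R$ of degree at most $n$ with
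$$|R(x)-e^{-|x|}|\le\varepsilon+d^{-1}e^{(1-\eta)|x|}\qquad(x\in\mathbb R).$$

For $|u|\le\eta$, we have $e^{(1-\eta)d|u|}\le(1+|u|)^d$. For $|u|\ge\eta$, we use Chebyshev's growth bound and the fact that $|R|\le3$ on $[-1,1]$. Since $n\log d=o(d)$,
$$|R(du)|\le3(2d|u|)^n\le3(2d)^n(1+\eta)^{n-d}(1+|u|)^d\le d^{-1}(1+|u|)^d.\tag{8}$$
Combining the two ranges gives
$$|R(du)-e^{-d|u|}|\le(\varepsilon+2/d)(1+|u|)^d\qquad(u\in\mathbb R).\tag{9}$$

**Correcting both corners.** Define the even polynomial
$$P(u)=(1+u)^d+(1-u)^d-R(du)-u^dR(d/u).$$
It has degree at most $d$ and satisfies $P(u)=u^dP(1/u)$. It therefore suffices to bound the relative error for $0<|u|\le1$. There,
$$P(u)-(1+|u|)^d=(1-|u|)^d-R(du)-u^dR(d/u).$$
Apply $|(1-|u|)^d-e^{-d|u|}|\le1/d$, then (9) at $u$ and (8) at $1/u$. This gives $E_d\le\varepsilon+4/d$. Letting $d\to\infty$ and then $\eta\to0$, we obtain $\limsup E_d\log d\le\pi\beta/2$.

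### A.2 Lower bound

Put $L=(2/\pi)\log d$, so that $LE_d=O(1)$ by the upper bound. Let $P$ attain $E_d$, and define
$$F_d(z)=L\Big(P\Big(\frac z{dL}\Big)-1\Big),\qquad W(x)=\Big(1+\frac{|x|}{dL}\Big)^d.$$
For real $x$,
$$|F_d(x)-L(W(x)-1)|\le LE_d\,W(x).\tag{10}$$
Since $0\le L(W(x)-1)\le|x|W(x)$, we have $|F_d(x)|\le C|x+i|W(x)$, with $C$ independent of $d$.

Let $z=x+iy$ with $y>0$, and put $t=y/(dL)$. The rational function $F_d(z)/(z+i)$ has no pole in the closed upper half-plane. Its log modulus there is bounded by the Poisson integral of its boundary values. Using $\log(1+|a+b|)\le|a|+\log(1+|b|)$, we get
$$\log\frac{|F_d(z)|}{C|z+i|}\le\frac1\pi\int_{\mathbb R}\frac{\log W(x+ys)}{1+s^2}\,ds\le\frac{|x|}L+\frac{2d}\pi\int_0^\infty\frac{\log(1+ts)}{1+s^2}\,ds.$$
For $t\le1$, splitting the last integral at $s=1/t$ bounds it by $t(\log(1/t)+3)$. The right side is thus at most
$$\frac{|x|}L+\frac y{\log d}\Big(\log\frac{dL}y+3\Big),$$
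which tends to $y$ uniformly on bounded sets. Conjugation gives the corresponding bound in the lower half-plane.

Take a subsequence along which $LE_d$ tends to its limit inferior. By Montel's theorem, a further subsequence of $F_d$ converges to an entire function $F$ with $|F(z)|\le C(1+|z|)e^{|\operatorname{Im}z|}$. In particular, $F$ has exponential type at most $1$.

For fixed real $x$, we have $W(x)\to1$ and $L(W(x)-1)\to|x|$. Therefore (10) yields
$$\beta\le\sup_{x\in\mathbb R}\big|F(x)-|x|\big|\le\liminf LE_d,$$
which is the required bound $\liminf E_d\log d\ge\pi\beta/2$. ∎
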